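\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\title{Arbitrary reclaiming rules on fully reserved identical multicores,
with few context switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CPU reclaiming lets a reservation use the time that other reservations
leave unused. On multiprocessors, the known rules for global EDF are
tied to admission tests that may reject most of the platform. We show
that, with a different scheduler, neither the rule nor the total
bandwidth has to be restricted. Consider a fixed set of servers with
periods $P_i$, bandwidths $U_i$ and budgets $Q_i=U_iP_i$ on $m$
identical processors with free migration. Every on-line rule that
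assigns feasible, time-varying rates can be followed so that the error
of each server is at most its own period, with an amortised $O(1)$
context switches per server period. If the rule respects the reserved
bandwidths, $O(\log(2/U_i))$ switches per period also give temporal
isolation for $\sum_iU_i\le m$: no job finishes more than $P_i$ later
than on a dedicated processor of speed $U_i$. The error can be reduced
to $Q_i$ with $O(\log(2/U_i))$ further switches per budget granted.
This last logarithm is necessary for deterministic non-clairvoyant
schedulers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A resource reservation~\cite{cbs} promises a task a budget of $Q_i$
time units in each period of length $P_i$, however the other tasks
behave. This promise is known as \emph{temporal isolation}. Tasks
seldom need exactly their budget, so reservations are usually paired
with a \emph{reclaiming} mechanism that passes unused time to the tasks
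that can use it. On one processor, GRUB~\cite{grub} does so with little
overhead and still allows the whole processor to be reserved.

Abeni, Lipari, Parri and Sun~\cite{alps} extended GRUB to global EDF
(G-EDF) in two ways. \emph{Parallel reclaiming} spreads the unused
bandwidth over all processors, and \emph{sequential reclaiming} keeps
it on one. Each rule is analysed with respect to particular sufficient
admission tests, and the authors warn that stronger tests may be
unsafe. Behind their comparison lies a more general question:
\emph{which ways of redistributing unused time are compatible with
temporal isolation on a multiprocessor, and at what cost?}

If context switches are unlimited, any redistribution can be obtained
by slicing time finely enough. The difficulty is to retain a basic
property of reservations, namely that every server has its own
granularity. A server with a short period should not inherit the delays
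of servers with long periods. Nor should it force all of them to be
preempted at its own frequency.

In this paper we consider a fixed set of servers on $m$ identical
processors. A reclaiming rule is \emph{any} on-line assignment of rates
$x_i(t)\in[0,1]$ with $\sum_ix_i(t)\le m$. It may change arbitrarily
often, and it may react to the schedule. Write $U_i=Q_i/P_i$ and
$\ell_i=\log_2(2/U_i)$. We give one algorithm with the following three
settings; all hidden constants are absolute.
\begin{enumerate}
\item In every interval, the time allocated to each server is within
  $P_i$ of the time the rule grants it. The number of context switches
  up to time $t$ is $O(\sum_it/P_i)$.
\item Suppose that the rule gives each backlogged server at least its
  bandwidth $U_i$, which is possible whenever $\sum_iU_i\le m$. Then,
  in addition, every job completes at most $P_i$ later than on a
  dedicated processor of speed $U_i$. The number of switches is
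  $O(\sum_i\ell_it/P_i)$, however much time is reclaimed.
\item No server falls more than $Q_i$ behind the rule. Beyond the
  switches of the first setting, this costs $O(\ell_i)$ switches for
  every $Q_i$ time units granted to the server.
\end{enumerate}
The first and third bounds are optimal in the worst case, up to
constant factors, for every $m$. The lower bound for the third holds
for deterministic schedulers that do not know execution times, even
when identical servers simply share the platform equally. We do not
know whether the logarithm is needed in the second setting.

The algorithm is not based on G-EDF. Its switch counts are amortised
over time and over all admitted servers, idle ones included, and the
constants we prove are in the thousands. The results therefore describe
what a multicore reservation scheduler can achieve, and are not a
kernel design.

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:model}
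fixes the model, and Section~\ref{sec:background} gives examples of
rules and recalls a classical tool. The algorithm is described in
Section~\ref{sec:algorithm} and analysed in Section~\ref{sec:proof}.
Section~\ref{sec:lower} contains the lower bounds, and
Section~\ref{sec:conclusions} concludes.

\section{Related work}
\label{sec:related}

M-CASH~\cite{mcash} and the parallel rule of~\cite{alps} reclaim time
under G-EDF for servers admitted by the GFB test~\cite{gfb}. The
sequential rule of~\cite{alps} is also proposed for a variant of the
BCL test~\cite{bcl}. Zahaf, Lipari and Abeni~\cite{zahaf} combine
partitioned reclaiming with temporary migrations. Each of these works
studies specific rules, and none guarantees isolation for all server
sets of total bandwidth $m$.

Proportional-share schedulers take a fluid allocation as their
reference. On one processor, EEVDF~\cite{eevdf} stays within a bounded
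distance of proportional sharing. Chandra et al.~\cite{sfs} defined the
corresponding multiprocessor reference. For fixed rates,
Pfair~\cite{pfair}, DP-Fair~\cite{dpfair} and RUN~\cite{run} can use
the whole platform, and RUN does so with few preemptions. Changing
rates have been studied under the name of
\emph{reweighting}~\cite{bab,bad}. Those schemes bound the error caused
by each change, so the overall guarantee weakens as changes accumulate.
Our error bounds do not depend on the number of changes.

The closest mathematical work is on the \emph{cup
game}~\cite{ds,adler,bfk}, in which rates vary arbitrarily and time is
divided into quanta of one common length. Kuszmaul~\cite{kuszmaul}
proved that, with $n$ tasks, serving the $m$ most delayed ones keeps
all errors within $O(\log n)$ quanta, and that this is optimal for
$n\ge2m$. To obtain error $P_i$ from this theorem, the quantum must be
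fitted to the shortest period, which gives $O(m\log n/\min_iP_i)$
switches per unit of time. Replaying the fluid allocation in frames of
that period gives $O(n/\min_iP_i)$. Our bound is $O(\sum_i1/P_i)$.
Lemma~\ref{lem:round} below strengthens Kuszmaul's upper bound by
giving each task its own error bound, using a modified greedy rule.

One might instead schedule the short periods first and leave the
remaining processors to the long periods. The latter then see a varying
number of processors, and in that version of the cup game the optimal
error is $\Theta(n)$ quanta~\cite{kw}. Our algorithm avoids this by
presenting a load for the same $m$ processors to every time scale.

\section{System model and definitions}
\label{sec:model}

The platform has $m$ identical unit-speed processors. There are $n$
servers $S_1,\dots,S_n$, known in advance and identified with their
indices. Server $S_i$ has period $P_i>0$, bandwidth $U_i\in(0,1]$ and
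budget $Q_i=U_iP_i$. It serves the jobs of one sequential task in order
of arrival, and it is \emph{backlogged} while one of them is pending.
Finitely many jobs arrive in any bounded interval. The scheduler is
\emph{non-clairvoyant}: it learns of arrivals and completions only when
they occur.

A schedule assigns the processors to a set $R(t)$ of at most $m$
servers, which changes finitely often in bounded intervals. We write
$W_i(a,b)$ for the time during $[a,b]$ for which $i\in R(t)$. If $S_i$
is backlogged throughout $[a,b)$, its task executes for all of that
time.

A \emph{context switch} occurs when a processor changes its server,
including to or from having none. Servers may resume on any processor.
Switches take no time, but we count them, and this count also bounds
preemptions and migrations. If servers that keep running stay where
they are, passing from a set $Y$ to a set $Y'$ takes
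\[
  d(Y,Y')=\max\{|Y\setminus Y'|,\,|Y'\setminus Y|\}
\]
switches. The function $d$ satisfies the triangle inequality. The
\emph{movement} of a time-varying set is the sum of $d$ over its
changes. We write $\one_Y$ for the indicator vector of $Y$.

\begin{definition}
A vector is \emph{feasible} if its entries lie in $[0,1]$ and sum to at
most $m$. A \emph{reclaiming rule} reveals, at each time $t$, a
feasible vector $x(t)$ of \emph{target rates} and a vector $u(t)$ of
\emph{protected rates}, with $0\le u_i(t)\le x_i(t)$. Both are
piecewise constant, and may depend on everything that has happened so
far.
\end{definition}

The target rate is the speed at which the rule would like a server to
run. The protected rate is the part of it that must be delivered with
the higher accuracy $Q_i$.

\section{Background}
\label{sec:background}

\subsection{Examples of reclaiming rules}

In parallel reclaiming~\cite{alps}, a running server consumes its
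budget at rate $\max\{U_i,1-U_{\mathsf{inact}}/m\}$, where
$U_{\mathsf{inact}}$ is the reclaimable bandwidth. The corresponding
target rate of an active server is
\[
  x_i=\min\Big\{1,\frac{U_i}{1-U_{\mathsf{inact}}/m}\Big\}.
\]
The GFB test keeps both the admitted and the reclaimable bandwidth at
or below $m-(m-1)\max_iU_i$. For example, suppose that $m$ is large and
one server has bandwidth $1/2$. Then only about half of the platform
can be reserved, and no server obtains much more than twice its
bandwidth, even if all the others are idle.

The \emph{fair rule}~\cite{sfs} has neither limitation. Assume
$\sum_iU_i\le m$. Servers that are not backlogged get rate $0$. If at
most $m$ servers are backlogged, each gets rate $1$. Otherwise they get
$x_i=\min\{1,\lambda U_i\}$, where $\lambda\ge1$ makes the rates sum to
$m$. Our results cover these two rules, as well as rules that
distribute spare time by priority or by feedback.

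\subsection{The wrap-around schedule}
\label{sec:wrap}

Let $y$ be a feasible vector with $\varphi$ non-integer entries.
McNaughton's construction~\cite{mcn} realises it in a frame of length
$T$. Servers with $y_i=1$ are selected throughout. The non-integer
entries are laid out as consecutive half-open intervals of the real
line, starting at $0$. After a fraction $\tau\in[0,1)$ of the frame, we
select the servers whose intervals contain one of the points
$\tau,\tau+1,\tau+2,\dots$

At most $m$ servers are selected at a time, and $S_i$ is selected for
exactly $y_iT$ time units. The selection changes only when a point
passes the right end of an interval. Hence its movement inside the
frame is at most $\varphi$.

\section{The reclaiming algorithm}
\label{sec:algorithm}

The algorithm has one \emph{level} for each time scale $2^s$. Requests
for processor time travel from the fine levels to the coarse ones, and
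schedules travel in the opposite direction. Each level rounds the
requests it receives. It inserts those that cannot wait into the
schedule coming from above, and sends any work they displace back up in
their place.

\subsection{Rounding}
\label{sec:rounding}

The rounding procedure is given a non-empty set of servers with weights
$\pi_j\in(0,1]$. Let
\[
  \kappa=\sum_j\pi_j,\qquad b_j=15+\log_{3/2}(1/\pi_j).
\]
It keeps a \emph{height} $h_j$ for each server, initially $-b_j$. In
each round it reads a feasible vector $x$, sets $w=h+x$, outputs a
vector $y$, and replaces $h$ by $w-y$. Call $j$ \emph{eligible} if
$w_j\ge1-b_j$, and \emph{urgent} if $w_j>b_j$.

\begin{enumerate}
\item[1.] If at most $m$ servers are eligible, let $G$ be the set of
  them, put $\theta=-\infty$, and output $y=\one_G$.
\item[2.] Otherwise, form a set $G$ of $m$ servers by taking all urgent
  servers, and then the remaining eligible ones in decreasing order of
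  $w_j$. Let $\theta$ be the largest $w_j$ of an eligible server
  outside $G$, and let $Z=\{j:|w_j-\theta|<1\}$.
  \begin{enumerate}
  \item[2a.] If $-1\le\theta\le2$ and $|Z|\le\kappa$, output
    $y_j=\min\{1,(w_j-\theta')^+\}$, where
    $\theta'\in[\theta-1,\theta]$ is chosen so that $\sum_jy_j=m$.
  \item[2b.] Otherwise, output $y=\one_G$.
  \end{enumerate}
\end{enumerate}
Lemma~\ref{lem:round} shows that there are never more than $m$ urgent
servers, and that $\theta'$ exists.

\subsection{Merging}
\label{sec:merging}

Let $A$ be a set of at most $m$ \emph{requesting} servers, $R$ a set of
servers proposed for execution, and $M$ a set of \emph{marked} servers.
Put
\[
  L=A\cap(R\cup M),\qquad V=R\cup(A\cap M).
\]
A \emph{merge} of $(A,R,M)$ is a set $Y$ with
\[
  L\subseteq Y\subseteq V,\qquad |Y|=\min\{m,|V|\}.
\]
A merge exists, because $L\subseteq V$ and $|L|\le m$. It runs every
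marked server that is requesting, and makes room by removing only
servers that are not requesting. This is an elementary case of the
exchange of subsets between two bases of a matroid~\cite{greene}.

When $A$ or $R$ changes, giving new sets $L'$ and $V'$, we update $Y$
\emph{lazily}. We first form $(Y\cap V')\cup L'$. If this set has more
than $m$ elements, we remove elements outside $L'$ until $m$ remain.
Otherwise we add elements of $V'$ until its size is $\min\{m,|V'|\}$.

\subsection{Levels}
\label{sec:levels}

Each server has a \emph{coarse level} $c_i$ and a \emph{fine level}
$f_i=c_i-k_i$. Here $c_i$ is the integer with
$P_i/160<2^{c_i}\le P_i/80$, and $k_i$ is the least integer $k\ge0$
with
\begin{equation}\label{eq:fine}
  (80+14k)\,2^{c_i-k}\le Q_i .
\end{equation}
Since $80+14k\le80\cdot2^{k/2}$, the left side is at most
$P_i2^{-k/2}$. Thus
$k_i\le\lceil2\log_2(1/U_i)\rceil\le2\ell_i-1$. If $k_i\ge1$, then
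\eqref{eq:fine} fails for $k_i-1$, which gives
\begin{equation}\label{eq:finecost}
  2^{-f_i}<\frac{132+28k_i}{Q_i}\le\frac{160\,\ell_i}{Q_i}.
\end{equation}
The algorithm also keeps the \emph{deficit} of each server,
\[
  z_i(t)=\max_{0\le a\le t}\Big(\int_a^tu_i-W_i(a,t)\Big).
\]

The levels are the integers $s$ from $s_0=\min_if_i$ to
$s_1=\max_ic_i$. Level $s$ divides time into \emph{frames}
$[k2^s,(k+1)2^s)$, $k\ge0$, and deals with the servers in
$N_s=\{i:c_i\ge s\}$. It has its own copy of the rounding procedure,
with weights $\pi_i=4^{s-c_i}$ for $i\in N_s$. We write $\kappa_s$ for
their sum.

Level $s$ receives rates $x^s(t)$ from below and a set $R_{s+1}(t)$
from above. At the two ends, $x^{s_0}=x$ and $R_{s_1+1}=\emptyset$. It
follows these rules.

\begin{enumerate}
\item \emph{Requests.} At the start of each frame but the first, the
  average of $x^s$ over the previous frame is given to the rounding
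  procedure. The wrap-around schedule of the output defines a set
  $A_s(t)$ throughout the new frame. In the first frame
  $A_s=\emptyset$.
\item \emph{Marks.} The set $M_s$ is fixed for the whole frame. It
  contains the servers with $c_i=s$, and the servers with $f_i=s<c_i$
  whose deficit at the start of the frame is at least $2^s$.
\item \emph{Schedule.} The set $R_s(t)$ is a merge of
  $(A_s(t),R_{s+1}(t),M_s)$. It is chosen arbitrarily at the start of
  the frame, and updated lazily inside it.
\item \emph{Forwarding.} The rates sent to the next level are
  \begin{equation}\label{eq:forward}
    x^{s+1}=\one_{A_s}+\one_{R_{s+1}}-\one_{R_s}.
  \end{equation}
\end{enumerate}
The processors are assigned to $R(t)=R_{s_0}(t)$. The algorithm is
on-line, since the schedule in a frame of level $s_0$ depends only on
the rates before that frame.

\section{Proof of correctness}
\label{sec:proof}

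We first analyse the rounding procedure. We then bound the error of
each server, and finally count the context switches. All statements in
this section hold for every reclaiming rule.

\subsection{Proof for the rounding procedure}

\begin{lemma}\label{lem:round}
The rounding procedure is well defined. Each output is feasible and has
at most $\kappa$ non-integer entries. After each round, the total input
of $j$ minus its total output lies between $0$ and
$30+\frac72\log_2(1/\pi_j)$.
\end{lemma}

\begin{proof}
The difference in question is $h_j+b_j$, and
$2b_j\le30+\frac72\log_2(1/\pi_j)$. Define
\[
  D(v)=\operatorname{sgn}(v)\,\frac{\kappa}{51}\Big(\frac32\Big)^{|v|},
  \qquad \mu(v)=\max\{0,m-D(v)\}.
\]
The function $D$ is increasing, with a jump at $0$. We prove by
induction on the rounds that $|h_j|\le b_j$ for all $j$, and that
\begin{equation}\label{eq:inv}
  E(v):=\sum_j(h_j-v)^+\le\int_v^\infty\mu
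  \qquad\text{for every real }v.
\end{equation}
Note that $E(v)=\int_v^\infty\#\{j:h_j>q\}\,dq$. If $b_j<|v|+1$, then
$\pi_j>(3/2)^{14-|v|}$. As $(3/2)^{14}>5\cdot51$, it follows that
\begin{equation}\label{eq:few}
  \#\{j:b_j<|v|+1\}\le|D(v)|/5\qquad(v\ne0).
\end{equation}
Initially no height is positive, and for $v<0$ at most
$|D(v)|/5\le\mu(v)$ heights exceed $v$. So the invariant holds at the
start. Assume that it holds before a round, and denote the new values
by $h'$ and $E'$.

\medskip\noindent\emph{At most $m$ servers are urgent.}
An urgent server has $h_j>b_j-1$. Suppose there are $m+1$ of them. By
\eqref{eq:few}, for each $v>0$ at least
$\max\{0,m+1-D(v)/5\}\ge\mu(v)$ heights exceed $v$. For $0<v<1$, at
least $m+1>\mu(v)$ do. This contradicts \eqref{eq:inv} at $v=0$. Hence
$G$ exists, and by construction
\begin{equation}\label{eq:G}
\begin{aligned}
  j\in G&\ \Longrightarrow\ w_j\ge\theta\ \text{ or }\ w_j>b_j,\\
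  j\notin G&\ \Longrightarrow\ w_j\le\theta\ \text{ or }\ w_j<1-b_j.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Rule 2a.}
Here $|\theta|\le2$ and $b_j\ge15$, so $w_j\ge\theta$ on $G$ and
$w_j\le\theta$ outside $G$. The sum of the $y_j$ is therefore at least
$m$ for $\theta'=\theta-1$, and at most $m$ for $\theta'=\theta$. By
continuity a suitable $\theta'$ exists. Every non-integer entry belongs
to $Z$, so there are at most $\kappa$ of them.

If $y_j=0$, then $h_j\le h'_j\le\theta'$. If $0<y_j<1$, then
$h'_j=\theta'$. If $y_j=1$, then $\theta'\le h'_j\le h_j$. Thus
$|h'_j|\le b_j$, and $E'(v)\le E(v)$ for $v\ge\theta'$. For
$v<\theta'$, adding $x$ raises $E(v)$ by at most $m$, and subtracting
$y$ lowers it by exactly $m$. So \eqref{eq:inv} is preserved.

\medskip\noindent\emph{Rules 1 and 2b.}
The output is feasible and integral. The set $G$ contains all urgent
servers and only eligible ones, so $|h'_j|\le b_j$. Let
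\[
  \nu(v)=\#\{j:h'_j>v\},\qquad g(v)=E'(v)-\int_v^\infty\mu .
\]
Then $g$ is continuous, and its slope is $\dot g=\mu-\nu$ except at
finitely many points. We must show that $g\le0$.

Suppose not. The function $g$ tends to $-\infty$ as $v\to-\infty$, and
it does not increase on the half-line where $\mu=0$. So it attains a
positive maximum at a point $v^*$ such that $\mu=m-D$ on
$(-\infty,v^*)$. Four facts follow from \eqref{eq:few} and
\eqref{eq:G}.
\begin{itemize}
\item[(i)] If $v\ge\max\{\theta,0\}$, then $g(v)\le0$. Indeed, servers
  outside $G$ end at height at most $v$, and heights in $G$ do not
  increase.
\item[(ii)] If $v\le\min\{\theta-1,0\}$, then $g(v)\le0$. Indeed, all
  $m$ members of $G$ end at height at least $v$, so $E(v)$ gains at
  most $m$ and loses $m$.
\item[(iii)] If $0<v<\min\{\theta-1,v^*\}$, then
  $\dot g(v)\le-\frac45D(v)$. Indeed, a member of $G$ with $h'_j\le v$
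  has $b_j<v+1$, so $\nu(v)\ge m-D(v)/5$.
\item[(iv)] If $\theta<v<0$, then $\dot g(v)\ge\frac45|D(v)|$. Indeed,
  a server outside $G$ with $h'_j>v$ has $b_j<|v|+1$, so
  $\nu(v)\le m+|D(v)|/5$.
\end{itemize}
Facts (i) and (iv) exclude $v^*\ge\theta$. Facts (ii) and (iii) exclude
$v^*\le\theta-1$. Hence Rule 2b was used, and $\theta-1<v^*<\theta$.

At $v^*$ the right slope of $g$ is at most $0$, and the left slope is
at least $0$. Since $\nu$ is non-increasing, this gives
$\nu(v)\ge m-D(v^*+)$ for $v<v^*$, and $\nu(v)\le m-D(v^*-)$ for
$v>v^*$. Therefore
\begin{equation}\label{eq:slope}
\begin{aligned}
  \dot g(v)&\le D(v^*+)-D(v)&&\text{for }v<v^*,\\
  \dot g(v)&\ge D(v^*-)-D(v)&&\text{for }v>v^*.
\end{aligned}
\end{equation}
In each of three cases we now find a point where $g$ exceeds $g(v^*)$.

\emph{Case $\theta>2$.} Let $\gamma=D(\theta-2)$. By (iii),
$\dot g\le-\frac45\gamma$ on $(\theta-2,\theta-1)$. By
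\eqref{eq:slope}, $\dot g\le D(\theta)-D(\theta-1)=\frac34\gamma$ on
$(\theta-1,v^*)$. So $g(\theta-2)>g(v^*)$.

\emph{Case $\theta<-1$.} Let $\gamma=|D(\theta+1)|$. By
\eqref{eq:slope}, $\dot g\ge D(\theta-1)-D(\theta)=-\frac34\gamma$ on
$(v^*,\theta)$. By (iv), $\dot g\ge\frac45\gamma$ on
$(\theta,\theta+1)$. So $g(\theta+1)>g(v^*)$.

\emph{Case $-1\le\theta\le2$.} Rule 2a was not used, so $|Z|>\kappa$.
On $[\theta-3,\theta+2]$ we have
$|D|\le(3/2)^4\kappa/51<\kappa/10$. All members of $Z$ end in
$(\theta-2,\theta+1)$, so $\nu(\theta-2)-\nu(\theta+1)>\kappa$. This
leaves two possibilities.
\begin{itemize}
\item If $\nu(\theta-2)>m+\kappa/2$, then $\dot g<-2\kappa/5$ on
  $(\theta-3,\theta-2)$. By \eqref{eq:slope}, $\dot g\le\kappa/5$ on
  $(\theta-2,v^*)$, whose length is less than $2$. So
  $g(\theta-3)>g(v^*)$.
\item If $\nu(\theta+1)<m-\kappa/2$, then $\dot g>2\kappa/5$ on
  $(\theta+1,\theta+2)$. By \eqref{eq:slope}, $\dot g\ge-\kappa/5$ on
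  $(v^*,\theta+1)$, whose length is less than $2$. So
  $g(\theta+2)>g(v^*)$.
\end{itemize}
Every case contradicts the choice of $v^*$.
\end{proof}

\subsection{Proof of the service guarantees}

Write $F_s=A_s\cap M_s$ for the set of servers that level $s$ insists
on running. By the definition of a merge,
\begin{equation}\label{eq:merge}
  F_s\subseteq R_s\subseteq R_{s+1}\cup F_s,\qquad
  |R_{s+1}|\le|R_s|\le m .
\end{equation}
In particular $R_s\subseteq N_s$, by downward induction on $s$.

\begin{lemma}\label{lem:feasible}
At every level $s$ and time $t$, the vector $x^s(t)$ is feasible and
vanishes outside $N_s$.
\end{lemma}

\begin{proof}
This is true for $s_0$. Consider $x^{s+1}$, given by
\eqref{eq:forward}. Its entries are $0$ or $1$, because
$A_s\cap R_{s+1}\subseteq R_s\subseteq A_s\cup R_{s+1}$. By
\eqref{eq:merge}, their sum is at most $|A_s|\le m$. A server with
$c_i<s$ is in none of the three sets. A server with $c_i=s$ is marked
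and is not in $R_{s+1}$, so it is in $R_s$ exactly when it is in $A_s$.
In both cases its entry is $0$.
\end{proof}

Lemma~\ref{lem:round} therefore applies at every level, frame after
frame.

\begin{lemma}\label{lem:error}
If $S_i$ is marked at level $r$ throughout $[a,b)$, then
\[
  \int_a^bx_i-W_i(a,b)\le\big(76+14(c_i-r)\big)\,2^r .
\]
For $r=c_i$, the bound also holds for the absolute value of the left
side.
\end{lemma}

\begin{proof}
For $s\le c_i$, let $B_s(t)=\int_0^t(x^s_i-\one_{A_s}(i))$. This is the
sum of three non-negative amounts. The first is the work retained by
the rounding procedure, which is at most $(30+7(c_i-s))2^s$ by
Lemma~\ref{lem:round}. The second is the input received so far in the
current frame, which is at most the elapsed part of the frame. The
third is the output not yet realised by $A_s$, which is at most the
remaining part of the frame. Hence
\begin{equation}\label{eq:buffer}
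  0\le B_s(t)\le\big(31+7(c_i-s)\big)2^s .
\end{equation}
By \eqref{eq:forward},
$\one_{A_s}-\one_{R_s}=x^{s+1}-\one_{R_{s+1}}$. Applying this
repeatedly gives
\[
  x-\one_R=\sum_{s=s_0}^{r}\big(x^s-\one_{A_s}\big)
           +\big(\one_{A_r}-\one_{R_r}\big).
\]
While $S_i$ is marked at level $r$, entry $i$ of the last term is at
most $0$. For $r=c_i$ it equals $0$. Integrate over $[a,b]$ and use
\eqref{eq:buffer}, together with
$\sum_{j\ge0}(31+7k+7j)2^{-j}=76+14k$.
\end{proof}

\begin{lemma}\label{lem:deficit}
We have $z_i(t)\le Q_i$ at all times. If $f_i<c_i$, the time in $[0,t]$
for which $S_i$ is both in $R$ and marked at level $f_i$ is at most
$\int_0^tu_i$.
\end{lemma}

\begin{proof}
If $f_i=c_i$, the server is always marked at level $f_i$, and the bound
follows from Lemma~\ref{lem:error}, \eqref{eq:fine} and $u_i\le x_i$.

Otherwise let $T=2^{f_i}$, and consider the frames of level $f_i$. The
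deficit grows at rate at most $1$, so it stays at most $2T$ until the
end of any frame in which $S_i$ is unmarked. The first frame is such a
frame. Consequently every maximal run of marked frames starts with
$z_i\le2T$. By Lemma~\ref{lem:error} and \eqref{eq:fine}, during the
run
\[
  z_i\le2T+(76+14k_i)T\le Q_i .
\]

For the second claim, let $t$ lie in a frame that starts at $a$. In any
case $z_i(t)\le z_i(a)+\int_a^tu_i$. If the frame is marked, then
$z_i(a)\ge T$, so the deficit cannot reach $0$ before the frame ends.
In that case
\[
  z_i(t)=z_i(a)+\int_a^tu_i-W_i(a,t).
\]
Sum over the frames, and use $z_i(0)=0$ and $z_i\ge0$.
\end{proof}

\subsection{Proof of the bound on context switches}

A change made at a coarse level passes through all the finer levels
before it reaches the processors. The next lemma shows that it is not
amplified on the way.

\begin{lemma}\label{lem:lazy}
Let $Y$ be a merge of $(A,R,M)$, and let $Y'$ be its lazy update for
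$(A',R',M)$. Then $d(Y,Y')\le d(A,A')+d(R,R')$.
\end{lemma}

\begin{proof}
Let $e=d(A,A')+d(R,R')$. The sets $L'\setminus L$ and $V'\setminus V$
are contained in $(A'\setminus A)\cup(R'\setminus R)$, and
$V\setminus V'$ is contained in $(A\setminus A')\cup(R\setminus R')$.
So each of the three has at most $e$ elements.

If the update removes elements to reach size $m$, then
$Y'\setminus Y\subseteq L'\setminus L$ and $|Y'|\ge|Y|$. Hence
$|Y\setminus Y'|\le|Y'\setminus Y|\le e$.

Otherwise $Y\setminus Y'\subseteq V\setminus V'$, and
$|Y'|-|Y|\le(|V'|-|V|)^+$. Hence
\[
  |Y'\setminus Y|\le|V\setminus V'|+(|V'|-|V|)^+=d(V,V')\le e.
  \qedhere
\]
\end{proof}

The same work may be inserted, displaced and inserted again many times.
The following lemma charges all insertions to servers that really hold
a processor. Let $\sigma_i(t)\in\{f_i,c_i\}$ be the lowest level at
which $S_i$ is marked at time $t$.

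\begin{lemma}\label{lem:charge}
At every time,
$\displaystyle\sum_s2^{-s}|F_s|\le2\sum_{i\in R}2^{-\sigma_i}$.
\end{lemma}

\begin{proof}
Fix $s$, and let $K=\{i:\sigma_i\le s\}$. Then
$F_s\subseteq R_s\cap K$. For $r<s$, by \eqref{eq:merge}, level $r$
adds only members of $F_r\subseteq K$, and it removes no more servers
than it adds. So $|R_r\cap K|\ge|R_{r+1}\cap K|$. It follows that
$|F_s|\le\#\{i\in R:\sigma_i\le s\}$. Multiply by $2^{-s}$ and sum over
$s$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider any fixed set of servers on $m$ identical processors, and any
reclaiming rule $(x,u)$. The algorithm of Section~\ref{sec:algorithm}
guarantees, for every server $S_i$ and every interval $[a,b]$,
\begin{equation}\label{eq:service}
  \Big|W_i(a,b)-\int_a^bx_i\Big|\le P_i,\qquad
  W_i(a,b)\ge\int_a^bu_i-Q_i .
\end{equation}
For every $t$, the number of context switches in $[0,t]$ is at most
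\begin{equation}\label{eq:switches}
  \sum_{i=1}^n\Big(2240\,\frac{t}{P_i}
     +640\,\frac{\ell_i}{Q_i}\int_0^tu_i\Big).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality in \eqref{eq:service} is Lemma~\ref{lem:error}
with $r=c_i$, since $76\cdot2^{c_i}\le P_i$. The second is
Lemma~\ref{lem:deficit}.

The schedule up to time $t$ does not depend on later rates. To count
switches, we may therefore assume that $x=u=0$ after $t$. Let $C_s$ be
the movement of $R_s$ in $[0,t]$, so that $C_{s_1+1}=0$. We compare
$C_s$ with $C_{s+1}$.

Inside a frame of level $s$, the movement of $A_s$ is at most
$\kappa_s$, by Lemma~\ref{lem:round} and Section~\ref{sec:wrap}. By
Lemma~\ref{lem:lazy}, the movement of $R_s$ there exceeds that of
$R_{s+1}$ by at most $\kappa_s$.

At a frame boundary we use $d(R_s,R_{s+1})\le|F_s|$, which follows from
\eqref{eq:merge}. By the triangle inequality, the excess at the
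boundary is at most the sum of the values of $|F_s|$ just before and
just after it. Within a frame, all but at most $\kappa_s$ servers are
either always or never in $F_s$. So $|F_s|$ never exceeds its average
over the frame by more than $\kappa_s$.

Each frame thus contributes to $C_s-C_{s+1}$ at most $3\kappa_s$ plus
twice its average of $|F_s|$. The first frame contributes nothing. At
most $t2^{-s}$ other frames start in $[0,t]$, and all of them end by
time $2t$. Summing over the levels,
\[
  C_{s_0}\le3t\sum_s2^{-s}\kappa_s+2\int_0^{2t}\sum_s2^{-s}|F_s| .
\]
For the first term,
\[
  \sum_s2^{-s}\kappa_s\le\sum_i\sum_{s\le c_i}2^{s-2c_i}
  =2\sum_i2^{-c_i}.
\]
For the second, apply Lemma~\ref{lem:charge} and then
Lemma~\ref{lem:deficit}. Altogether,
\[
  C_{s_0}\le14t\sum_i2^{-c_i}
   +4\sum_{i:\,f_i<c_i}2^{-f_i}\int_0^tu_i .
\]
Now \eqref{eq:switches} follows from $2^{-c_i}<160/P_i$ and
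\eqref{eq:finecost}.
\end{proof}

The choices $u=0$ and $u=x$ give the first and third settings of
Section~\ref{sec:intro}. The second setting protects exactly the
reserved bandwidth.

\begin{corollary}[Temporal isolation]\label{cor:isolation}
Let $\sum_iU_i\le m$, and let the target rates satisfy $x_i(t)\ge U_i$
whenever $S_i$ is backlogged. The protected rates can be chosen so that
the following hold.
\begin{enumerate}
\item If $S_i$ is backlogged throughout $[a,b)$, its task executes for
  at least $\max\{U_i(b-a-P_i),\ \int_a^bx_i-P_i\}$.
\item Every job of $S_i$ completes at most $P_i$ later than on a
  dedicated processor of speed $U_i$.
\item There are $O(\sum_i\ell_it/P_i)$ context switches in $[0,t]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $u_i=U_i$ while $S_i$ is backlogged, and $u_i=0$ otherwise. Claims
1 and 3 follow from Theorem~\ref{thm:main}, since $U_i/Q_i=1/P_i$.

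By Claim 1, every finite job preceded by finite jobs completes. Suppose
one completes at $b$, in a maximal backlogged interval that began at
$a$. Let $w$ be the work executed by the task in $[a,b]$. All of it
arrived at or after $a$, and it belongs to this job or to earlier ones.
So the dedicated processor finishes the job no earlier than $a+w/U_i$.
Claim 1 gives $b\le a+w/U_i+P_i$.
\end{proof}

The admission condition $\sum_iU_i\le m$ is necessary, since all
servers may remain backlogged forever. Claim 2 bounds lateness and does
not make it zero. A sporadic task with execution time at most $C$ and
inter-arrival time at least $C/U_i$ has response time at most
$C/U_i+P_i$. The term $P_i$ can be reduced for one server by shortening
its period, and this changes only that server's term in
\eqref{eq:switches}.

\paragraph{Work conservation.}
The set $R(t)$ may contain servers with nothing to execute, or have
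fewer than $m$ members. Let $J(t)$ be the set of backlogged servers. We
can keep all the bookkeeping in terms of $R(t)$, and actually execute a
lazily updated merge of $(R(t),J(t),\emptyset)$. This runs every
backlogged member of $R(t)$, and never idles a processor while a task
waits. Claims 1 and 2 remain true. Lemma~\ref{lem:lazy} puts no limit
on the size of the second set, so the cost is at most one additional
switch each time a server enters or leaves $J(t)$.

\section{Lower bounds}
\label{sec:lower}

The term $\sum_it/P_i$ in \eqref{eq:switches} is needed even for error
$P_i$. Take $2m$ servers with period $P$ and constant target rate
$1/2$. Each must run in every window of length $3P$, so every such
window contains at least $m$ switches. This is a rate of
$\frac16\sum_i1/P_i$.

For error $Q_i$, the logarithm is needed too, even for the fair rule.
The adversary below repeatedly removes a well-served task, as in the
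usual lower bounds for cup games~\cite{bfk,kuszmaul}. Our scheduler has
no fixed quantum, so it can deny the adversary such tasks. The proof
shows that doing so takes many switches.

\begin{theorem}\label{thm:lower}
Let $n>4m$, and consider $n$ identical servers with bandwidth $U=m/n$,
budget $Q$ and period $P=Q/U$. Let $x$ be the fair rule. Suppose that a
deterministic non-clairvoyant scheduler guarantees
$W_i(a,b)\ge\int_a^bx_i-Q$ on every interval in which $S_i$ is
backlogged. Then there is a workload on which the number $C(t)$ of its
context switches in $[0,t]$ satisfies
\[
  \liminf_{t\to\infty}\frac{C(t)}{t}\ \ge\
  \frac1{32}\,\frac nP\,\ln\frac1{4U}.
\]
\end{theorem}

\begin{proof}
Every server receives one job at time $0$. At first all the jobs are
infinite, and we shorten some of them one at a time. While $N\ge4m$
jobs are unfinished, each of their servers has target rate $m/N$. Its
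\emph{lag} $\int_0^tx_i-W_i(0,t)$ is at most $Q$. Let $\Lambda(t)$ be
the mean lag of the unfinished servers, and let $e_i(t)$ be the lag of
$S_i$ minus $\Lambda(t)$.

If $\rho\le m$ unfinished servers are running, $\Lambda$ grows at rate
$(m-\rho)/N\ge0$, and the value $e_i$ of a waiting server grows at rate
$\rho/N\ge0$.

Put $\delta=2Q/\ln(n/(4m))$. Suppose that $N>4m$, and that at some time
$t$ after the last completion an unfinished server has
$e_i(t)\le-\delta$ and has been running just before $t$. Shorten its
job so that it completes at $t$. The schedule before $t$ does not
change, because the scheduler is deterministic and non-clairvoyant.
Removing this server raises $\Lambda$ by at least $\delta/(N-1)$.
Repeat this step for as long as possible. If $N$ reached $4m$, we would
have
\[
  \Lambda\ge\delta\sum_{k=4m}^{n-1}\frac1k\ge\delta\ln\frac n{4m}=2Q,
\]
which is impossible. So the process stops with $N>4m$, and this defines
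the workload.

Each remaining server runs at some time after the last completion,
since its lag is bounded. It has $e_i>-\delta$ in the course of each
such run and at its end, and $e_i$ does not decrease while it waits.
Hence, from some time on, $e_i\ge-\delta$ for all remaining servers.
Also, $\Lambda$ is non-decreasing and bounded, so from some time on it
grows by less than $\delta$ in total.

Consider any later window of length $8\delta N/m$. A remaining server
that does not run in it gains lag $8\delta$, and so ends with
$e_i\ge6\delta$. The $e_i$ sum to $0$ and are all at least $-\delta$,
so there are at most $N/7$ such servers. At least $6N/7$ servers
therefore run in the window, and at most $m<N/4$ of them are running at
its start. The window thus contains more than $N/2$ switches. The
long-run rate is at least
\[
  \frac{m}{16\delta}=\frac{m}{32Q}\ln\frac1{4U},
\]
and $m/Q=n/P$.
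\end{proof}

On these server sets, Theorem~\ref{thm:main} with $u=x$ makes
$O\big(\frac nP\log\frac2U\big)$ switches per unit of time, because
$\sum_ix_i\le m$. For $U\le1/8$, the two bounds agree up to an absolute
constant.

\section{Conclusions}
\label{sec:conclusions}

On identical processors, the choice of a reclaiming rule can be
separated from admission control. For a fixed set of servers of total
bandwidth at most $m$, every feasible rule that respects the
reservations can be followed with temporal isolation. The error of each
server, and its contribution to the amortised number of context
switches, depend only on its own parameters. Following a rule to within
one budget has a worst-case price of $\Theta(\log(2/U_i))$ switches per
budget for deterministic non-clairvoyant schedulers.

It remains open whether the logarithm in
Corollary~\ref{cor:isolation} can be removed. Theorem~\ref{thm:lower}
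also does not cover rules that, like GRUB, postpone reclaiming until a
server's lag has returned to zero. A practical implementation would
need smaller constants, admission of new servers at run time, and
efficient data structures, since we have not bounded the scheduler's
own computation.

\begin{thebibliography}{99}

\bibitem{cbs} L.~Abeni and G.~Buttazzo. Integrating multimedia
applications in hard real-time systems. In \emph{RTSS}, 1998.

\bibitem{alps} L.~Abeni, G.~Lipari, A.~Parri, and Y.~Sun. Parallel and
sequential reclaiming in multicore real-time global scheduling.
Technical report, arXiv:1512.01984, 2015.

\bibitem{adler} M.~Adler, P.~Berenbrink, T.~Friedetzky, L.~A. Goldberg,
P.~Goldberg, and M.~Paterson. A proportionate fair scheduling rule with
good worst-case performance. In \emph{SPAA}, 2003.

\bibitem{pfair} S.~Baruah, N.~Cohen, C.~G. Plaxton, and D.~Varvel.
Proportionate progress: a notion of fairness in resource allocation.
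\emph{Algorithmica}, 15(6), 1996.

\bibitem{bfk} M.~A. Bender, M.~Farach-Colton, and W.~Kuszmaul.
Achieving optimal backlog in multi-processor cup games. In \emph{STOC},
2019.

\bibitem{bcl} M.~Bertogna, M.~Cirinei, and G.~Lipari. Improved
schedulability analysis of EDF on multiprocessor platforms. In
\emph{ECRTS}, 2005.

\bibitem{bab} A.~Block, J.~H. Anderson, and G.~Bishop. Fine-grained
task reweighting on multiprocessors. Technical Report TR06-008,
University of North Carolina at Chapel Hill, 2006.

\bibitem{bad} A.~Block, J.~H. Anderson, and U.~C. Devi. Task
reweighting under global scheduling on multiprocessors.
\emph{Real-Time Systems}, 39, 2008.

\bibitem{sfs} A.~Chandra, M.~Adler, P.~Goyal, and P.~Shenoy. Surplus
fair scheduling: a proportional-share CPU scheduling algorithm for
symmetric multiprocessors. In \emph{OSDI}, 2000.

\bibitem{ds} P.~Dietz and D.~Sleator. Two algorithms for maintaining
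order in a list. In \emph{STOC}, 1987.

\bibitem{gfb} J.~Goossens, S.~Funk, and S.~Baruah. Priority-driven
scheduling of periodic task systems on multiprocessors.
\emph{Real-Time Systems}, 25, 2003.

\bibitem{greene} C.~Greene. A multiple exchange property for bases.
\emph{Proceedings of the AMS}, 39, 1973.

\bibitem{kuszmaul} W.~Kuszmaul. Achieving optimal backlog in the
vanilla multi-processor cup game. In \emph{SODA}, 2020.
arXiv:1910.13533.

\bibitem{kw} W.~Kuszmaul and A.~Westover. The variable-processor cup
game. In \emph{ITCS}, 2021. arXiv:2012.00127.

\bibitem{dpfair} G.~Levin, S.~Funk, C.~Sadowski, I.~Pye, and S.~Brandt.
DP-FAIR: a simple model for understanding optimal multiprocessor
scheduling. In \emph{ECRTS}, 2010.

\bibitem{grub} G.~Lipari and S.~Baruah. Greedy reclamation of unused
bandwidth in constant-bandwidth servers. In \emph{ECRTS}, 2000.

\bibitem{mcn} R.~McNaughton. Scheduling with deadlines and loss
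functions. \emph{Management Science}, 6(1), 1959.

\bibitem{mcash} R.~Pellizzoni and M.~Caccamo. M-CASH: a real-time
resource reclaiming algorithm for multiprocessor platforms.
\emph{Real-Time Systems}, 40, 2008.

\bibitem{run} P.~Regnier, G.~Lima, E.~Massa, G.~Levin, and S.~Brandt.
RUN: optimal multiprocessor real-time scheduling via reduction to
uniprocessor. In \emph{RTSS}, 2011.

\bibitem{eevdf} I.~Stoica, H.~Abdel-Wahab, K.~Jeffay, S.~Baruah,
J.~Gehrke, and C.~G. Plaxton. A proportional share resource allocation
algorithm for real-time, time-shared systems. In \emph{RTSS}, 1996.

\bibitem{zahaf} H.-E. Zahaf, G.~Lipari, and L.~Abeni. Migrate when
necessary: toward partitioned reclaiming for soft real-time tasks.
arXiv:1712.06276, 2017.

\end{thebibliography}

\end{document}
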